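# Minimax Empirical Bayes Estimates for a Heteroscedastic Mean With Unknown Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

For a normal mean with known, unequal variances, the group-linear estimator of Weinstein, Ma, Brown and Zhang is minimax at every sample size. Under regularity conditions it also asymptotically matches the best rule that is linear in the observation. We obtain both kinds of guarantee without knowing the variances, without normality, and against the full Bayes rule.

The setting is a one-way layout with $n\ge3$ independent cells and at least two observations per cell. The error vector of each cell has its own unknown spherically symmetric law, with finite variance and no atom at zero. One estimator has strictly smaller risk than the cell averages throughout this model, and asymptotically attains the Bayes risk whenever the cells are i.i.d. with finite error variance. For normal errors and nonrandom parameters, with bounded means and cell sizes and variances bounded away from zero and infinity, its risk exceeds that of the best separable rule by at most $O((\log n)^{16}/n)$.

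We also consider the i.i.d. normal model with equal cell sizes, variances bounded below and stretched-exponential prior tails. There, any estimator can be made minimax at the price of $O(\sqrt n)$ additional cells, a factor $1+o(1)$ in regret and an additive $O(1/n)$.

## 1. Introduction

Let $\boldsymbol X=(X_1,\dots,X_n)^\top$ be a vector of measurements with standard errors $S_1,\dots,S_n$, and assume for now that

$$X_i\sim N(\theta_i,V_i),\qquad m_iS_i^2/V_i\sim\chi^2_{m_i},\tag{1.1}$$

all independently. The degrees of freedom $m_i$ are known, while $\boldsymbol\theta$ and $\boldsymbol V$ are not. This is the one-way layout in which cell $i$ has $m_i+1$ observations and its own error variance. The risk of an estimator is $R_n(\boldsymbol\theta,\widehat{\boldsymbol\theta})=n^{-1}\mathbb E\|\widehat{\boldsymbol\theta}-\boldsymbol\theta\|^2$, and the risk of $\boldsymbol X$ is $\overline V=n^{-1}\sum_iV_i$. We call an estimator *minimax* if its risk never exceeds $\overline V$. Under (1.1), such an estimator is minimax in the usual sense for every $\boldsymbol V$ at once.

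When $\boldsymbol V$ is known, minimaxity is compatible with empirical Bayes optimality. This is Theorem 1.4.2 of Weinstein (2015), published as Theorem 1 of Weinstein et al. (2018, WMBZ hereafter). Their group-linear estimator bins the observations by $V_i$ and shrinks within each bin. It is minimax for all $n$. For i.i.d. triples $(X_i,\theta_i,V_i)$, under continuity and binning conditions, it asymptotically matches the best rule of the form $X-b(V)\{X-a(V)\}$. Both the bins and the shrinkage factors use the true variances. WMBZ note that their basic risk bound tolerates one common unknown scale factor, whereas (1.1) has $n$ of them.

Later work has reached stronger benchmarks. For known variances, nonlinear Bayes rules are treated by Jiang (2020), Ghosh et al. (2025) and Ignatiadis and Kankanala (2026). For unknown variances, Gu and Koenker (2017) used nonparametric maximum likelihood. Ho (2025) proved that this approach has regret $O((\log n)^\kappa/n)$, assuming normal errors, at least six observations per cell, variances bounded below and stretched-exponential prior tails. Banerjee et al. (2020) and Zhao and Sugasawa (2026) give guarantees under a precision-weighted loss. Ignatiadis et al. (2023) allow general errors, and their general guarantee is relative to the Bayes rule based on one observation fewer per cell. To our knowledge, none of these procedures has been shown to be minimax.

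Minimax estimators under (1.1) go back to Berger and Bock (1976), whose construction uses $m_i>2$. Improvements on $\boldsymbol X$ that hold for all spherically symmetric errors are also known when a single residual vector serves all coordinates (Cellier et al., 1989; Brandwein and Strawderman, 2012). These are Stein-type estimators and do not learn a general Bayes rule.

We show that one estimator can do both jobs, even with $m_i=1$ and a different unknown spherical error law in each cell. Three cells are estimated by a Stein-type rule whose gain over $\boldsymbol X$ is at least the mean of a positive statistic $\Gamma$. The other cells use a nonparametric rule fitted by minimizing an unbiased risk estimate. That rule is guarded so that its excess risk over $\boldsymbol X$ is at most a fraction of $\Gamma$, and the cost of the guard grows only logarithmically in $1/\Gamma$.

Section 2 describes the model, the benchmark and the unbiased risk estimate. Section 3 gives the two building blocks. Section 4 defines the estimator and states the main theorems, which are proved in the Appendix.

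## 2. A Compound Decision Problem With Unknown Error Distributions

Write $Z_i=(X_i,S_i,m_i)$, where $m_i\in\{1,2,\dots,\infty\}$. From now on we assume only that the $Z_i$ are independent, that $V_i=\mathbb E(X_i-\theta_i)^2<\infty$, and that

$$
\begin{aligned}
m_i<\infty:&\quad S_i=\|U_i\|/\sqrt{m_i},\ \text{ where }(X_i-\theta_i,U_i)\in\mathbb R^{1+m_i}\text{ is}\\
&\quad\text{spherically symmetric with no atom at }0;\\
m_i=\infty:&\quad S_i>0\ \text{ and }\ X_i\mid S_i\sim N(\theta_i,S_i^2).
\end{aligned}\tag{2.1}
$$

The laws are otherwise unknown and unrelated across cells. The first case holds for the average and the usual standard error of $m_i+1$ observations with a spherical error vector, so it contains (1.1). The second case, with $S_i^2=V_i$, is the model of WMBZ.

Let $Q_n$ be the average over $i$ of the laws of $(\theta_i,Z_i)$. As in Robbins (1951) and WMBZ, a separable rule $\widehat\theta_i=t(Z_i)$ has risk $\int\{t(z)-\theta\}^2dQ_n$. Our benchmark is therefore

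$$r^*(Q)=\inf_t\int\{t(z)-\theta\}^2\,dQ,$$

with the infimum over all measurable $t$. For nonrandom parameters, $r^*(Q_n)$ is the risk of the best separable rule. If the $(\theta_i,Z_i)$ are i.i.d. from $Q$, then $r^*(Q)$ is the Bayes risk among all estimators. The raw observations do not lower it, because the direction of $U_i$ is independent of $(\theta_i,X_i,S_i)$ given $m_i$.

For a function $h(x,s,m)$ define, with $1/\infty=0$,

$$Th=h+\frac sm\,\partial_sh,\qquad d_h=(Th)^2+2s^2\,\partial_xh .$$

We parametrize estimators as $X+Th$. Specifying an estimator through such a seed function is a device of Gleser (1986), and the next identity is of the type used by Cellier et al. (1989).

**Lemma 2.1.** *Let $h$ be continuously differentiable in $(x,s)\in\mathbb R\times(0,\infty)$, with $h$, $Th$ and $s^2\partial_xh$ bounded. Under (2.1),*

$$\mathbb E\{X_i+Th(Z_i)-\theta_i\}^2=V_i+\mathbb E\,d_h(Z_i).$$

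*Proof.* Drop the index. We must show that $\mathbb E(X-\theta)Th=\mathbb ES^2\partial_xh$. For $m=\infty$ this is Stein's lemma given $S$.

For $m<\infty$, condition on the radius $\rho$ of $(X-\theta,U)$. Then $X=\theta+\rho\cos\varphi$ and $S=\rho\sin\varphi/\sqrt m$, where $\varphi$ has density proportional to $\sin^{m-1}\varphi$ on $(0,\pi)$. Along this arc,

$$\frac{d}{d\varphi}\{\rho\,h\sin^m\varphi\}=m\sin^{m-1}\varphi\,\{(x-\theta)Th-s^2\partial_xh\}.$$

The left side integrates to zero because $h$ is bounded. □

By conditioning, the lemma also applies when $h$ depends on the other cells. We will use the right inverse of $T$ given by

$$T^{-1}g(x,s,m)=m\int_0^1r^{m-1}g(x,rs,m)\,dr,\tag{2.2}$$

with $T^{-1}g=g$ for $m=\infty$. It does not increase the supremum norm, and it commutes with $\partial_x$ and $s\partial_s$.

## 3. A Three-Cell Estimator and a Guarded Rule

The first building block uses a set $A$ of three cells. Put

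$$\omega=\Big(1+\sum_{j\in A}S_j^{-4}\Big)^{-1},\qquad \Gamma=\frac{\omega}{9\,(1+\sum_{j\in A}X_j^2)},$$

and define

$$\widehat\theta_i=X_i-\Big\{1+\frac{4\omega S_i^{-4}-2}{m_i}\Big\}\frac{\Gamma X_i}{S_i^2},\qquad i\in A.\tag{3.1}$$

The direction $X_i/S_i^2$ is that of Berger and Bock (1976). Scaling by the smallest estimated variance, which $\omega$ does smoothly, appears in Berger et al. (1977).

**Lemma 3.1.** *Under (2.1), $\ \sum_{i\in A}\mathbb E(\widehat\theta_i-\theta_i)^2\le\sum_{i\in A}V_i-\mathbb E\Gamma$.*

*Proof.* The estimator is $X_i+TH_i$ with $H_i=-\Gamma x_i/s_i^2$, where $T$ acts on the variables of cell $i$. The factor in braces has absolute value at most 3, and $\omega/s_i^2\le1/2$, so Lemma 2.1 applies. Since $s_i^{-4}\le1/\omega$,

$$\sum_{i\in A}(TH_i)^2\le\frac{9\Gamma^2\|x\|^2}{\omega}\le\Gamma,\qquad \sum_{i\in A}s_i^2\partial_{x_i}H_i=-\Gamma\Big(3-\frac{2\|x\|^2}{1+\|x\|^2}\Big)\le-\Gamma .$$

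Hence $\sum_{i\in A}d_{H_i}\le-\Gamma$. □

The second building block acts on any set $B$ of cells. Fix a function $h$ that is twice continuously differentiable in $(x,s)$, and set

$$g=Th,\qquad u=\frac sm\,h\,\partial_sd_h,\qquad v=s^2h\,\partial_xd_h .$$

Assume that $h,g,d_h,u,v$ are bounded. For constants $\eta,\gamma>0$ let

$$D=\sum_{i\in B}d_h(Z_i),\qquad P=|B|\big(\eta^2\|u\|_\infty^2+2\eta\|gu+v\|_\infty\big),\qquad a=\frac{\eta\gamma}{\eta\gamma+e^{\eta(D+P)}} .$$

The *guarded rule* with seed $h$ and budget $\gamma$ is

$$\widehat\theta_i=X_i+a\{g(Z_i)-\eta(1-a)u(Z_i)\},\qquad i\in B.\tag{3.2}$$

**Lemma 3.2.** *Let $\Psi=aD+a(1-a)P$. Under (2.1),*

$$\sum_{i\in B}\mathbb E(\widehat\theta_i-\theta_i)^2\le\sum_{i\in B}V_i+\mathbb E\Psi .$$

*Moreover, for every value of the data,*

(a) $\Psi\le\gamma/e$;

(b) $\Psi\le D+P+\eta^{-1}\{1+\log^+(1/(\eta\gamma))\}$;

(c) $\Psi\le D+(1-a)(P+|D|)$ *and* $1-a\le e^{\eta(D+P)}/(\eta\gamma)$.

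*Remark.* Weights that are exponential in an unbiased risk estimate come from Leung and Barron (2006); see also George (1986). Capping the maximum risk of a Bayes rule goes back to Hodges and Lehmann (1952), and Koenker and Gu (2026) pursue it for empirical Bayes rules. Here the allowed excess $\gamma/e$ will be paid for by Lemma 3.1.

*Proof of Lemma 3.2.* Let $H_i=a\,h(z_i)$ and $\nu=\eta(1-a)$. For a derivative in $x_i$ or $s_i$ we have $\partial a=-\nu a\,\partial d_h(z_i)$. Therefore

$$TH_i=a(g-\nu u),\qquad s_i^2\partial_{x_i}H_i=a(s_i^2\partial_xh-\nu v).$$

So (3.2) equals $X_i+TH_i$, and Lemma 2.1 applies. Since $a^2\le a$,

$$d_{H_i}\le a\{d_h+\nu^2u^2-2\nu(gu+v)\}\le a\{d_h(z_i)+(1-a)P/|B|\}.$$

Summing over $B$ gives the risk bound.

Put $y=D+P$, so that $\Psi\le ay$. For $y>0$ we have $ay\le\gamma\,\eta ye^{-\eta y}\le\gamma/e$, which proves (a).

Part (c) follows from $\Psi=D+(1-a)(aP-D)$ and the definition of $a$.

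Part (b) is clear if $y\ge0$. Otherwise let $b=\log^+(1/(\eta\gamma))$. Then

$$ay-y=(1-a)|y|\le|y|\min(1,e^{b-\eta|y|})\le(1+b)/\eta.\qquad\square$$

## 4. Guarded Shrinkage Methods

It remains to choose the seed. We minimize an unbiased risk estimate (SURE), as Xie et al. (2012) and Ghosh et al. (2025) do for known variances. We cross-fit, as in Ignatiadis and Wager (2019), so that the seed is fixed when Lemma 3.2 is applied.

Let $\ell=\lceil\log n\rceil$. Fix a smooth function $\chi:[0,\infty)\to[0,1]$ equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Let $\mathcal H_n$ consist of the functions

$$h(x,s,m)=\chi(s/\ell)\,p_m(x,s),\qquad p_m(x,s)=\sum_{|j|,|k|\le\ell^3}c_{mjk}\,e^{\mathrm i(jx+ks)/\ell},$$

where each $p_m$ is real valued with $\|p_m\|_\infty\le\ell$, and $p_m=0$ for $\ell<m<\infty$. This class is convex and compact, and $d_h$ is a convex quadratic function of the coefficients.

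**Definition 4.1** (Guarded SURE estimator). For $n\ge3$, define $\widehat{\boldsymbol\theta}^{GS}$ as follows.

1. Choose a set $A$ of three cells uniformly at random and estimate their means by (3.1).
2. Assign each remaining cell to $B_0$ or $B_1$ by an independent fair coin.
3. For $t=0,1$, let $\widehat h_t$ minimize $\sum_{i\in B_{1-t}}d_h(Z_i)$ over $\mathcal H_n$, breaking ties by the smallest Euclidean norm of the coefficients.
4. On $B_t$, use (3.2) with seed $\widehat h_t$, budget $\gamma=\Gamma$ and $\eta=n^{-1/2}\ell^{-8}$.

*Remark.* Risks below include the expectation over the random partition. Averaging the estimator over all partitions gives a nonrandomized, permutation equivariant estimator. By convexity its risk is no larger.

**Theorem 4.2.** *For $\widehat{\boldsymbol\theta}=\widehat{\boldsymbol\theta}^{GS}$ the following hold.*

1. *For every $n\ge3$, every $\boldsymbol\theta$ and all error laws satisfying (2.1),*
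$$R_n(\boldsymbol\theta,\widehat{\boldsymbol\theta})\le\overline V-\frac{\mathbb E\Gamma}{4n}<\overline V .$$

2. *Let $(\theta_i,Z_i)$, $i\le n$, be independent, with (2.1) holding conditionally on $(\theta_i,m_i)$. Suppose that $Q_n$ converges weakly to a law $Q$, where $s$ ranges over $(0,\infty)$ and $m$ has the discrete topology. Suppose also that $\int(x-\theta)^2dQ_n\to\int(x-\theta)^2dQ<\infty$. Then*
$$\limsup_{n\to\infty}\frac1n\mathbb E\|\widehat{\boldsymbol\theta}-\boldsymbol\theta\|^2\le r^*(Q).$$
*In particular, if the cells are i.i.d. and $\mathbb E(X-\theta)^2<\infty$, the risk converges to the Bayes risk.*

3. *Under the normal model (1.1) with nonrandom parameters satisfying $|\theta_i|\le M$, $1/M\le V_i\le M$ and $1\le m_i\le M$,*
$$R_n(\boldsymbol\theta,\widehat{\boldsymbol\theta})\le r^*(Q_n)+C_M\frac{(\log n)^{16}}{n},$$
*where $C_M$ depends only on $M$. The estimator does not use $M$.*

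*Remark 1.* To compare with WMBZ, take $m_i=\infty$ and i.i.d. triples $(X_i,\theta_i,V_i)$ with $\mathbb EV<\infty$. By the strong law, the hypotheses of part 2 hold conditionally on almost every sequence $V_1,V_2,\dots$. So their conditional oracle inequality holds for almost every such sequence, with the Bayes risk in place of the linear oracle risk. The Bayes risk is strictly smaller unless the Bayes rule is affine in $X$. No continuity condition and no moment of $\theta$ is needed. Part 2 also covers nonrandom parameters with a limiting empirical distribution and convergent average variance, a case that WMBZ mention but do not pursue.

*Remark 2.* Model (2.1) allows the radius of each error vector to be constant. Part 1 therefore also holds for arbitrarily dependent radii, provided the directions are independent and uniform given the radii. An example is a joint multivariate $t$ law, with finite variance, for all the errors in the layout.

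*Remark 3.* The condition $n\ge3$ is necessary for part 1 (Stein, 1956). The rate in part 3 is optimal up to the power of the logarithm. Indeed, Polyanskiy and Wu (2021) show that for unit variances and priors on $[-1,1]$, every estimator has worst-case Bayes regret at least

$$c\,n^{-1}(\log n/\log\log n)^2.\tag{4.1}$$

In that submodel the $S_i$ are ancillary, and the prior mean of $r^*(Q_n)$ is at most the Bayes risk. So (4.1) applies to nonrandom parameters as well.

Spherical symmetry cannot be replaced by symmetry of the individual errors. The next example is in the spirit of Gutmann (1982).

**Example 4.3.** Let each cell contain two i.i.d. observations from an arbitrary finite-variance law symmetric about $\theta_i$. Then $\boldsymbol X$ is the only estimator $\delta$ whose risk never exceeds $\overline V$.

To see this, use induction on the number $j\ge0$ of cells whose two observations differ. Given such a data set, let the law in each cell be uniform on its observed values. Every possible sample has at most $j$ unequal pairs. If it has fewer, then $\delta=\boldsymbol X$ by induction. If it has exactly $j$, then $\boldsymbol X=\boldsymbol\theta$ has zero loss, so the risk bound forces $\delta=\boldsymbol X$ there too.

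The exponent 16 in part 3 reflects our choice of $\mathcal H_n$. For i.i.d. normal cells, the regret bound of any other procedure can be carried over to a minimax estimator, with the same leading constant.

Consider (1.1) with $m_i=m<\infty$ and $(\theta_i,V_i)$ i.i.d. from $G$. Write $\mathrm{Reg}_n(\delta,G)$ for the Bayes risk of $\delta$ minus that of the Bayes rule. Let $\mathcal G_M$ be the class of priors with

$$V\ge1/M\ \text{ almost surely},\qquad \mathbb E_G\exp\{(|\theta|+V)^{1/M}\}\le M .$$

**Theorem 4.4.** *Let $1\le m<\infty$, $n\ge9$ and $n'=n-\lceil2\sqrt n\rceil$. From any estimator $\delta$ for $n'$ cells one can construct an estimator $\delta^+$ for $n$ cells with the following properties.*

1. *$R_n(\boldsymbol\theta,\delta^+)<\overline V$ throughout model (2.1) with $m_i=m$.*

2. *For every $M$ and every $G\in\mathcal G_M$,*
$$\mathrm{Reg}_n(\delta^+,G)\le(1+n^{-1/21})\,\mathrm{Reg}_{n'}(\delta,G)+C_{M,m}/n .$$

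*Remark.* Each prior class of Ho (2025) lies in some $\mathcal G_M$, so his rate for estimating the means is attained by a minimax estimator. More generally, let $\varrho_n$ be the infimum of the worst-case regret over $\mathcal G_M$, with $M\ge4$. Let $\varrho_n^+$ be the same infimum restricted to minimax estimators. By (4.1) the term $C_{M,m}/n$ is negligible, and hence

$$\varrho_n\le\varrho_n^+\le(1+o(1))\,\varrho_{n'} .$$

## 5. Conclusion and Open Directions

Finite-sample minimaxity and asymptotic Bayes optimality can be achieved together when the error law of each cell is unknown, provided it is spherical with finite variance and the cell is replicated. The results are theoretical. The constants are not optimized, the gain guaranteed by part 1 can be very small, and we make no claim about numerical performance at moderate $n$. Two questions remain open.

(i) Theorem 4.4 concerns i.i.d. parameters. We do not know whether it has an analogue for nonrandom parameters, or what the best power of the logarithm is in part 3 of Theorem 4.2.

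(ii) We have treated the one-way layout only. In the additive two-way layout of Weinstein (2015, Chapter 2), the estimator to be dominated is weighted least squares, which mixes the cells. Cell-specific unknown variances would then require a different risk identity.

## Appendix

### A.1. An Oracle Inequality

In this subsection $C$ denotes constants depending only on $\chi$. Write $R_i(h)=\mathbb E\{X_i+Th(Z_i)-\theta_i\}^2$.

*Bounds on the class.* The frequencies of $p_m$ are at most $\ell^2$, and $h$ vanishes for $s\ge2\ell$. Bernstein's inequality for trigonometric polynomials therefore gives

$$|(s\partial_s)^j\partial_x^kh|\le C\ell^{3j+2k}\max_m\|p_m\|_\infty,\qquad j\le2,$$

with $C=1$ when $j=0$. Consequently, on $\mathcal H_n$,

$$|Th|\le C\ell^4,\quad|d_h|\le C\ell^8,\quad|u|\le C\ell^{12},\quad|v|\le C\ell^{13},\quad P\le C\ell^8\sqrt n.\tag{A.1}$$

The class is a ball of radius $\ell$ in a normed space of dimension at most $C\ell^7$, and $\|d_h-d_{h'}\|_\infty\le C\ell^7\max_m\|p_m-p_m'\|_\infty$. By the volume bound, there is a subset $\mathcal N\subset\mathcal H_n$ with $\log|\mathcal N|\le C\ell^8$ that approximates every $d_h$ uniformly to within $1/n$.

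*The two folds.* Fix $A$ and let $I$ be its complement. Let $F(h)=\sum_{i\in I}\mathbb Ed_h(Z_i)$, and let $h^*$ minimize $F$ over $\mathcal H_n$. By Lemma 2.1,

$$\sum_{i\in I}V_i+F(h^*)=\min_{\mathcal H_n}\sum_{i\in I}R_i(h)\le\min_{\mathcal H_n}\sum_{i=1}^nR_i(h).\tag{A.2}$$

Define

$$W=\max_{t=0,1}\ \sup_{h\in\mathcal H_n}\Big|\sum_{i\in B_t}d_h(Z_i)-F(h)/2\Big|.$$

The variables $1\{i\in B_t\}d_h(Z_i)$, $i\in I$, are independent and bounded by $C\ell^8$. Hoeffding's inequality and a union bound over $\mathcal N$ give

$$\mathbb P(W>C\ell^{12}\sqrt n)\le1/n,\qquad\mathbb EW\le C\ell^{12}\sqrt n.\tag{A.3}$$

Since $\widehat h_t$ minimizes the sum over $B_{1-t}$, the statistic $D$ of either fold satisfies

$$D\le F(h^*)/2+3W.\tag{A.4}$$

*The budget.* Let $\mathcal E$ be the event that $|X_j|\le n$ and $S_j\ge1/n$ for all $j\in A$. On $\mathcal E$ we have $\Gamma\ge n^{-6}/144$. Given $A$, the data in $A$ are independent of the coins and of the data in $I$.

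**Lemma A.1.** *Under (2.1), let $\tau_n=n^{-1}\sum_i\mathbb P(|X_i|>n\text{ or }S_i<1/n)$. Then*

$$R_n(\boldsymbol\theta,\widehat{\boldsymbol\theta}^{GS})\le\min_{h\in\mathcal H_n}\frac1n\sum_{i=1}^nR_i(h)+\frac{C\ell^{12}}{\sqrt n}+3\overline V\Big(\tau_n+\frac1n\Big).$$

*Proof.* Apply Lemma 3.2 to $B_t$ conditionally on the partition and on the data outside $B_t$. On $\mathcal E$, part (b) of that lemma, (A.1) and (A.4) give

$$\Psi\le F(h^*)/2+3W+C\ell^9\sqrt n.$$

By (A.2) and (A.3), the total risk on $I$, given $A$ and its data, is then at most $\min_{\mathcal H_n}\sum_{i\le n}R_i(h)+C\ell^{12}\sqrt n$.

Off $\mathcal E$, part (a) bounds that risk by $n\overline V+1$. Averaged over $A$, the probability of $\mathcal E^c$ is at most $3\tau_n$. Finally, by Lemma 3.1 the cells in $A$ contribute at most $3\overline V$ on average. □

### A.2. Proof of Theorem 4.2

**Part 1.** Condition on the partition. Given the data outside $B_t$, both $\widehat h_t$ and $\Gamma$ are fixed. By Lemma 3.2(a), the risk on $B_t$ is at most $\sum_{i\in B_t}V_i+\mathbb E\Gamma/e$. Adding the two folds and using Lemma 3.1,

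$$nR_n\le n\overline V-(1-2/e)\,\mathbb E\Gamma .$$

The claim follows because $1-2/e>1/4$ and $\Gamma>0$ almost surely.

**Part 2.** The hypotheses imply that $(Q_n)$ is tight and that $(x-\theta)^2$ is uniformly integrable under $Q_n$ for large $n$. Apply Lemma A.1 conditionally on all $(\theta_i,m_i)$ and take expectations. Tightness gives $\mathbb E\tau_n\to0$. For every $b>0$,

$$\mathbb E(\overline V\tau_n)\le b\,\mathbb E\tau_n+\int(x-\theta)^21\{(x-\theta)^2>b\}\,dQ_n .$$

So the remainder terms vanish in the limit, and it suffices to show that

$$\limsup_n\ \min_{h\in\mathcal H_n}\int(x+Th-\theta)^2dQ_n\le r^*(Q).\tag{A.5}$$

Call a function of $z$ a *test function* if it is smooth with compact support in $\mathbb R\times(0,\infty)$ for each $m$, and zero for all but finitely many $m$. Test functions are dense among the functions of $z$ in $L^2(Q)$. Hence $r^*(Q)$ is the infimum of $\int(x+g-\theta)^2dQ$ over test functions $g$.

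For such a $g$, the function $h=\chi(s/b)T^{-1}g$ is also a test function, and

$$Th=\chi(s/b)\,g+\frac{s}{bm}\chi'(s/b)\,T^{-1}g .$$

This converges to $g$ boundedly as $b\to\infty$. Thus $r^*(Q)$ is the infimum of $\int(x+Th-\theta)^2dQ$ over test functions $h$.

Fix a test function $h$. For large $n$ its support lies in $(-\ell,\ell)\times(0,\ell)$. Extend it with period $2\pi\ell$ in both variables, and let $p_m$ be its Fourier sum over $|j|,|k|\le\ell^3$. The Fourier transform of $h$ decays faster than any power, so the truncation error and its first derivatives are $O(\ell^{-2})$ uniformly.

It follows that $h_n=\chi(s/\ell)p_m$ lies in $\mathcal H_n$ for large $n$. The functions $Th_n$ are uniformly bounded and converge to $Th$ uniformly on compact sets. Weak convergence, tightness and uniform integrability now give

$$\int(x+Th_n-\theta)^2dQ_n\to\int(x+Th-\theta)^2dQ .$$

This proves (A.5). In the i.i.d. case $Q_n=Q$, and no estimator has risk below $r^*(Q)$.

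**Part 3.** Constants $c,C$ may now depend on $M$. By part 1 we may assume that $n$ exceeds a threshold depending on $M$.

*Step 1: approximation.* We show that

$$\min_{\mathcal H_n}\sum_{i=1}^nR_i(h)\le n\,r^*(Q_n)+1.\tag{A.6}$$

For each value $m$ that occurs, the best separable rule is $t_m=\sum\theta_if_i/\sum f_i$. The sums are over the cells with $m_i=m$, and

$$f_i(x,s)=V_i^{-(m+1)/2}\exp\big[-\{(x-\theta_i)^2+ms^2\}/(2V_i)\big].$$

Let $b=\ell^{3/4}$. Consider complex $x,s$ whose real parts are at most $3b$ and whose imaginary parts are at most $c/b$ in absolute value. For small $c$, every $f_i$ has argument in $[-\pi/3,\pi/3]$ on this region. So $t_m$ is holomorphic there, with $|t_m|\le2M$.

By (2.2), $h_m=T^{-1}(t_m-x)$ is holomorphic on the same region and bounded by $4b$. By Cauchy's estimate, its $k$th derivative in either variable is at most $4b\,k!\,(b/c)^k$ on $[-2b,2b]^2$.

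We use a standard cutoff due to Ehrenpreis. Let $N=3\ell$, and let $\zeta$ be the indicator of $[-3b/2,3b/2]$ convolved with $N+1$ centered uniform densities of width $b/(N+1)$. Then $\zeta=1$ on $[-b,b]$, $\zeta=0$ outside $[-2b,2b]$, and $|\zeta^{(k)}|\le\{2(N+1)/b\}^k$ for $k\le N$.

By Leibniz's rule, the $N$th derivative of $\Phi_m=\zeta(x)\zeta(s)h_m$ in either variable is at most $4b(CNb)^N$. Consider its Fourier coefficients for the period $2\pi\ell$. When $J=\max(|j|,|k|)>\ell^3$ and $n$ is large,

$$|c_{mjk}|\le4b\,(CNb\ell/J)^N\le4b\,n^{-3}(\ell^3/J)^N,$$

because $CNb\ell=3C\ell^{11/4}\le\ell^3/e$. Summing this tail shows that the Fourier sum $p_m$ over $J\le\ell^3$ is within $n^{-2}$ of $\Phi_m$, and likewise for first derivatives. In particular $\|p_m\|_\infty\le4b+1\le\ell$, so $h^\circ=\chi(s/\ell)p_m$ belongs to $\mathcal H_n$.

On $\{|x|\le b,\ s\le b\}$ we have $|x+Th^\circ-t_m|\le(1+b)n^{-2}$. The complement has probability at most $Ce^{-c\ell^{3/2}}$ in each cell, and there the difference is at most $C\ell^4+|x|$. Hence $\sum_i\mathbb E(X_i+Th^\circ-t_{m_i})^2\le1$. This sum equals $\sum_iR_i(h^\circ)-n\,r^*(Q_n)$, which proves (A.6).

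*Step 2: a variance bound.* For $h,h'\in\mathcal H_n$ and $w=h-h'$, we show that in each cell

$$\mathbb E(d_h-d_{h'})^2\le C\ell^8\,\mathbb E(Tw)^2+1/n.\tag{A.7}$$

We have $d_h-d_{h'}=(Th+Th')Tw+2s^2\partial_xw$. By (A.1), the left side of (A.7) is at most $C\ell^8\mathbb E(Tw)^2+C\ell^4\mathbb E(\partial_xw)^2$.

We first bound the derivative by the function, in the spirit of Jiang and Zhang (2009). For fixed $s$, the orthonormal Hermite coefficients of $w$ under $N(\theta_i,V_i)$ are $\alpha_k=V_i^{k/2}\,\mathbb E\,\partial_x^kw/\sqrt{k!}$. They satisfy

$$\mathbb Ew^2=\sum_k\alpha_k^2,\qquad V_i\,\mathbb E(\partial_xw)^2=\sum_kk\alpha_k^2.$$

Since $|\partial_x^kw|\le2\ell^{2k+1}$, we have $\alpha_k^2\le4\ell^2e^{-k}$ for $k\ge e^2M\ell^4$. Splitting the sum at that index and averaging over $S_i$ gives

$$\mathbb E(\partial_xw)^2\le C\ell^4\,\mathbb Ew^2+n^{-2}.$$

Next, $S_i$ has density proportional to $s^{m_i-1}e^{-m_is^2/(2V_i)}$. Integration by parts in $s$ gives

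$$\mathbb E(w\,Tw)=\tfrac12\mathbb E\{w^2(1+S_i^2/V_i)\}\ge\tfrac12\mathbb Ew^2 .$$

By Cauchy–Schwarz, $\mathbb Ew^2\le4\mathbb E(Tw)^2$, and (A.7) follows.

*Step 3: the fitted seed.* Fix $A$. We show that for either fold

$$\mathbb ED\le F(h^*)/2+C\ell^{16}.\tag{A.8}$$

By symmetry consider $B_0$, and let $\xi_i=1\{i\in B_1\}$. We use a standard shifted empirical process. Put

$$\Delta_i(h)=d_h(Z_i)-d_{h^*}(Z_i),\qquad Y_i(h)=(1-\xi_i)\,\mathbb E\Delta_i(h)-2\xi_i\Delta_i(h).$$

The definition of $\widehat h_0$ gives $\sum_I\xi_i\Delta_i(\widehat h_0)\le0$. Given the coins, $\widehat h_0$ is independent of the data in $B_0$. Therefore

$$\mathbb ED-F(h^*)/2\le\mathbb E\sup_{\mathcal H_n}\sum_{i\in I}Y_i(h).$$

Write $e_h=F(h)-F(h^*)$. The function $F$ is quadratic and $h^*$ minimizes it over a convex set, so $e_h\ge\sum_I\mathbb E\{T(h-h^*)(Z_i)\}^2$. For fixed $h$, the $Y_i(h)$ are independent and bounded by $C\ell^8$. By (A.7),

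$$\sum_I\mathbb EY_i=-e_h/2,\qquad\sum_I\mathbb EY_i^2\le C\ell^8e_h+3 .$$

Take $\lambda=c\ell^{-8}$ with $c$ small. Using $e^y\le1+y+y^2$ for $|y|\le1$, we obtain $\mathbb E\exp\{\lambda\sum_IY_i(h)\}\le e$. Hence

$$\mathbb E\max_{h\in\mathcal N}\sum_IY_i(h)\le\frac{1+\log|\mathcal N|}{\lambda}\le C\ell^{16}.$$

Passing from $\mathcal N$ to $\mathcal H_n$ adds at most 2. This proves (A.8).

*Step 4: the cost of the guard.* The best constant multiple of $\boldsymbol X$ has risk at most $\overline V-\overline V^2/(\overline V+M^2)$. So $r^*(Q_n)\le\overline V-c$, and (A.2) and (A.6) give $F(h^*)\le-c'n$.

Consider the event $\mathcal E\cap\{W\le C\ell^{12}\sqrt n\}$. On it, (A.1) and (A.4) give $D+P\le-c'n/4$, and then Lemma 3.2(c) gives $1-a\le1/n$. Its complement has probability at most $C/n$, by (A.3) and the bound $\mathbb P(|X_i|>n)+\mathbb P(S_i<1/n)\le C/n$.

Since $P+|D|\le Cn\ell^8$ always, Lemma 3.2(c) yields $\mathbb E\Psi\le\mathbb ED+C\ell^8$. Adding the two folds and the three cells in $A$, and using (A.8),

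$$nR_n\le3M+\sum_{i\in I}V_i+F(h^*)+C\ell^{16}$$

for the risk given $A$. Inequalities (A.2) and (A.6) complete the proof. □

### A.3. Proof of Theorem 4.4

*Construction.* Use (3.1) on $A=\{1,2,3\}$. Divide the other cells into $\lceil\sqrt n\rceil$ folds whose sizes differ by at most one. For each fold $B$, choose $n'-1$ training cells outside $A\cup B$. This is possible because $|B|\le\sqrt n+1$ and $n\ge9$.

Insert a point $z$ in position $j$ among the training cells and take the $j$th coordinate of $\delta$. Let $\widehat t(z)$ be the average of these values over $j\le n'$.

We smooth $\widehat t$ in the coordinates $(x,\log s)$. Let $\psi$ be an even, smooth, compactly supported probability density on $\mathbb R^2$. Define the iterated twicing kernel $K$ through its Fourier transform,

$$\mathcal FK=1-\{1-(\mathcal F\psi)^2\}^{10}.$$

Then $K$ is smooth and compactly supported, integrates to one, and has vanishing moments of orders 1 to 19. Also $0\le\mathcal FK\le1$.

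Put $\Lambda=e^{\sqrt\ell}$, $\varepsilon=n^{-1/20}$, $K_\varepsilon=\varepsilon^{-2}K(\cdot/\varepsilon)$ and $\mathcal B=\{|x|\le\Lambda,\ n^{-3}\le s\le\Lambda\}$. With $[\,\cdot\,]_\Lambda$ denoting truncation to $[-\Lambda,\Lambda]$, set

$$\widetilde g=([\,\widehat t\,]_\Lambda-x)1_{\mathcal B},\qquad h=\chi(s/\Lambda)\,T^{-1}(K_\varepsilon*\widetilde g).$$

Derivatives of order $k$ of $K_\varepsilon*\widetilde g$ in $(x,\log s)$ are at most $C_k\Lambda\varepsilon^{-k}$. Hence, whatever $\delta$ is,

$$|h|,|Th|\le C\Lambda,\qquad|d_h|\le C\Lambda^3/\varepsilon,\qquad|u|,|v|\le C\Lambda^6/\varepsilon^2.\tag{A.9}$$

On $B$, use (3.2) with this seed, $\eta=n^{-1/4}$ and $\gamma=\Gamma/\lceil\sqrt n\rceil$. This defines $\delta^+$.

By Lemmas 3.1 and 3.2(a), $nR_n\le n\overline V-(1-1/e)\mathbb E\Gamma$. This proves the first claim, and it lets us assume in the second that $n$ is large. All bounds below are uniform in $\delta$ and in $G\in\mathcal G_M$.

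*The smoothing error.* Let $t_G$ be the Bayes rule and $g_G=t_G-x$. Let $q$ be the marginal density of $(X,\log S)$, and let $\|\cdot\|_q$ be the corresponding $L^2$ norm. By Jensen's inequality,

$$\mathbb E\|\widehat t-t_G\|_q^2\le\mathrm{Reg}_{n'}(\delta,G).\tag{A.10}$$

We claim that, for every value of the training data,

$$\rho:=\|Th-g_G\|_q^2\le(1+n^{-1/20+o(1)})\,\|\widehat t-t_G\|_q^2+1/n.\tag{A.11}$$

Define

$$E_1=\mathcal B\cap\{q\ge n^{-4}\},\qquad E_0=\{|x|\le\Lambda/2,\ 2n^{-3}\le s\le\Lambda/2,\ q\ge n^{-3}\}.$$

Since $V\ge1/M$, the density of $(X,\log S)$ given $(\theta,V)$ is bounded by a constant. On $E_1$, therefore, the posterior mean of $\exp\{(|\theta|+V)^{1/M}\}$ is at most $Cn^4$. So every fixed posterior moment of $|\theta|$ is at most a power of $\ell$ there. In particular $|t_G|\le\Lambda$ on $E_1$.

The posterior is an exponential family with statistics $(\theta/V,1/V)$ and natural parameters $(x,-(x^2+ms^2)/2)$. Derivatives of $t_G$ in $(x,\log s)$ are thus polynomials in $x$, $s$ and posterior moments of $\theta$, $\theta/V$ and $1/V$. Also, $\nabla\log q$ is the posterior mean of $((\theta-x)/V,\ m-ms^2/V)$. Consequently $\nabla\log q$ and the derivatives of $g_G$ up to order 20 are bounded by $n^{o(1)}$ on $E_1$.

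Now follow a segment of length $O(\varepsilon)$ from a point of $E_0$. While it stays in $E_1$, $\log q$ changes by at most $n^{-1/20+o(1)}$. By continuity, the segment never leaves $E_1$.

Let $f=(\widetilde g-g_G)1_{E_1}$, so that $|f|\le|\widehat t-t_G|$. On $E_0$ we have $Th=K_\varepsilon*\widetilde g$. Taylor's theorem and the vanishing moments of $K$ give

$$|Th-g_G-K_\varepsilon*f|\le\varepsilon^{20}n^{o(1)}=n^{-1+o(1)}\quad\text{on }E_0.$$

The slow variation of $q$ gives

$$\big|\sqrt q\,(K_\varepsilon*f)-K_\varepsilon*(\sqrt qf)\big|\le n^{-1/20+o(1)}\,|K_\varepsilon|*(\sqrt q\,|f|)\quad\text{on }E_0.$$

By Plancherel's theorem with $|\mathcal FK|\le1$, and Young's inequality,

$$\|(Th-g_G)1_{E_0}\|_q\le(1+n^{-1/20+o(1)})\|f\|_q+n^{-1+o(1)}.$$

The set $E_0^c$ has probability at most $n^{-3+o(1)}$. This follows from the tail condition on $G$, the bound $\mathbb P(S<2n^{-3})\le Cn^{-3}$, and the fact that $\mathcal B$ has area $n^{o(1)}$ in the coordinates $(x,\log s)$. Since $|Th|\le C\Lambda$ and $\mathbb Eg_G^4\le3\mathbb EV^2\le C$, Cauchy–Schwarz shows that $E_0^c$ contributes at most $n^{-3/2+o(1)}$ to $\rho$. Squaring the last display with $(\alpha+\beta)^2\le(1+\varepsilon)\alpha^2+(1+1/\varepsilon)\beta^2$ proves (A.11).

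*The cost of the guard.* Let $\kappa$ be $\mathbb EV$ minus the Bayes risk. Comparison with constant multiples of $X$ gives

$$c\le\frac{(\mathbb EV)^2}{\mathbb EV+\mathbb E\theta^2}\le\kappa\le C.$$

Condition on the data outside $B$. The terms of $D$ are then i.i.d., with mean $\rho-\kappa$ by Lemma 2.1. By Lemma 3.2, the regret per cell on $B$ is at most $\kappa+\mathbb E\Psi/|B|$. Also $|B|\ge\sqrt n/2$, and (A.9) gives $P/|B|\le n^{-3/20+o(1)}$.

On the event $\mathcal E$ of Section A.1 we have $\gamma\ge n^{-7}/144$, and there are two cases.

- If $\rho>\kappa/2$, Lemma 3.2(b) bounds the regret per cell by $\rho+n^{-3/20+o(1)}$, which is at most $(1+n^{-3/20+o(1)})\rho$.

- If $\rho\le\kappa/2$, Hoeffding's inequality and (A.9) show that $D+P\le-\kappa|B|/4$, except with probability $\exp(-n^{2/5-o(1)})$. In that case $1-a\le\exp(-cn^{1/4})$. Lemma 3.2(c) then bounds the regret per cell by $\rho+1/n$.

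The event $\mathcal E^c$ has probability at most $C/n$, and on it Lemma 3.2(a) bounds the regret per cell by $\kappa+1$. The cells in $A$ add at most $3\mathbb EV/n$ to the regret. Averaging over the folds and using (A.10) and (A.11),

$$\mathrm{Reg}_n(\delta^+,G)\le(1+n^{-1/20+o(1)})\,\mathrm{Reg}_{n'}(\delta,G)+C/n .$$

For large $n$ the factor is at most $1+n^{-1/21}$, which proves the second claim. □

## Bibliography

T. Banerjee, L. J. Fu, G. M. James, G. Mukherjee, and W. Sun. Nonparametric empirical Bayes estimation on heterogeneous data. arXiv:2002.12586, 2020.

J. O. Berger and M. E. Bock. Combining independent normal mean estimation problems with unknown variances. *Ann. Statist.*, 4:642–648, 1976.

J. Berger, M. E. Bock, L. D. Brown, G. Casella, and L. Gleser. Minimax estimation of a normal mean vector for arbitrary quadratic loss and unknown covariance matrix. *Ann. Statist.*, 5:763–771, 1977.

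A. C. Brandwein and W. E. Strawderman. Stein estimation for spherically symmetric distributions: recent developments. *Statist. Sci.*, 27, 2012.

D. Cellier, D. Fourdrinier, and C. Robert. Robust shrinkage estimators of the location parameter for elliptically symmetric distributions. *J. Multivariate Anal.*, 29:39–52, 1989.

E. I. George. Minimax multiple shrinkage estimation. *Ann. Statist.*, 14:188–205, 1986.

S. Ghosh, N. Ignatiadis, F. Koehler, and A. Lee. Stein's unbiased risk estimate and Hyvärinen's score matching. arXiv:2502.20123, 2025.

L. J. Gleser. Minimax estimators of a normal mean vector for arbitrary quadratic loss and unknown covariance matrix. *Ann. Statist.*, 14:1625–1633, 1986.

J. Gu and R. Koenker. Unobserved heterogeneity in income dynamics: an empirical Bayes perspective. *J. Bus. Econom. Statist.*, 35:1–16, 2017.

S. Gutmann. Stein's paradox is impossible in problems with finite sample space. *Ann. Statist.*, 10:1017–1020, 1982.

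S. C. Ho. Large-scale estimation under unknown heteroskedasticity. arXiv:2507.02293, 2025; revised 2026.

J. L. Hodges and E. L. Lehmann. The use of previous experience in reaching statistical decisions. *Ann. Math. Statist.*, 23:396–407, 1952.

N. Ignatiadis and S. Kankanala. Compound decisions and empirical Bayes via Bayesian nonparametrics. arXiv:2602.20115, 2026.

N. Ignatiadis, S. Saha, D. L. Sun, and O. Muralidharan. Empirical Bayes mean estimation with nonparametric errors via order statistic regression on replicated data. *J. Amer. Statist. Assoc.*, 118, 2023.

N. Ignatiadis and S. Wager. Covariate-powered empirical Bayes estimation. *Advances in Neural Information Processing Systems*, 32, 2019.

W. Jiang. On general maximum likelihood empirical Bayes estimation of heteroscedastic IID normal means. *Electron. J. Stat.*, 14:2272–2297, 2020.

W. Jiang and C.-H. Zhang. General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.*, 37:1647–1684, 2009.

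R. Koenker and J. Gu. Robustifying empirical Bayes. arXiv:2603.00704, 2026.

G. Leung and A. R. Barron. Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory*, 52:3396–3410, 2006.

Y. Polyanskiy and Y. Wu. Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943, 2021.

H. Robbins. Asymptotically subminimax solutions of compound statistical decision problems. *Proc. Second Berkeley Symp.*, 1951.

C. Stein. Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symp.*, 1:197–206, 1956.

A. Weinstein. *Empirical Bayes Estimation in Cross-Classified Gaussian Models With Unbalanced Design.* PhD thesis, University of Pennsylvania, 2015.

A. Weinstein, Z. Ma, L. D. Brown, and C.-H. Zhang. Group-linear empirical Bayes estimates for a heteroscedastic normal mean. *J. Amer. Statist. Assoc.*, 113:698–710, 2018.

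X. Xie, S. C. Kou, and L. D. Brown. SURE estimates for a heteroscedastic hierarchical model. *J. Amer. Statist. Assoc.*, 107:1465–1479, 2012.

Z. Zhao and S. Sugasawa. Nonparametric f-modeling for empirical Bayes inference with unequal and unknown variances. arXiv:2604.21865, 2026.
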